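# STRUCTURED POSITIVE SEMIDEFINITE SOLUTIONS OF $X^TAX=B$: UNIQUENESS AND STABILITY AT THE PARAMETER COUNT FOR TRANSPOSE-INVARIANT STRUCTURES OF LOW DEGREE

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $\mathcal L\subseteq R^{n\times n}$ and $\mathcal M\subseteq R^{m\times m}$ be linear spaces closed under transposition, let $\Pi_{\mathcal M}$ be the orthogonal projection onto $\mathcal M$, and let $P_n=\{A: x^TAx\ge0\ \forall x\in R^n\}$. We study two problems.

Problem I. Given $X\in R^{n\times m}$ and $B\in\mathcal M$, minimize $\|\Pi_{\mathcal M}(X^TAX)-B\|_F$ over $A\in\mathcal L\cap P_n$.

Problem II. Given $\tilde A$, find the solution of Problem I nearest to $\tilde A$.

We attach a degree to the symmetric and to the anti-symmetric part of each space. Suppose that, in each part, the larger of the two dimensions is at least twice the product of the two degrees. We prove that $A\mapsto\Pi_{\mathcal M}(X^TAX)$ then has maximal rank on each part for generic $X$, and that the factor 2 is best possible. If $\mathcal L$ contains a positive definite matrix, counting unknowns therefore decides whether Problem I has a unique solution for every $B$. Under a stronger degree condition, with a margin of any fixed positive power of the problem size, a small Gaussian perturbation of an arbitrary $X$ makes the unique solution polynomially conditioned with high probability, even with no surplus equation. For graph patterns with zero diagonal and equal blocks of data we obtain a sharper condition. It proves the minimum degree conjecture of Krivelevich, Lew and Michaeli on graph rigidity.

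*Key words:* positive semidefinite matrix, least-squares problem, maximal rank, smallest singular value, graph rigidity

## 1. Introduction

The equation $X^TAX=B$ arises when a matrix of a vibrating system is reconstructed from data [2]. Xie and Zhang [1] described its least-squares solutions over $P_n$. When $\operatorname{rank}X<n$ these form an unbounded set, so they selected the solution nearest to a prior estimate. Physical matrices, however, have linear structure. A stiffness matrix, for instance, is a combination of known element matrices. We ask how much data makes the prior estimate unnecessary, and whether the solution is then stable. An obvious necessary condition is that the unknowns do not outnumber the equations. We show that it is sufficient for every structure of low degree.

The closest earlier results known to us are of two kinds. Those of the first kind allow surplus equations. Dasarathy, Shah, Bhaskar and Nowak [3] recover sparse matrices of unknown pattern from two-sided sketches, with a logarithmic factor of surplus. Bhaskara, Evert, Srinivas and Vijayaraghavan [4] bound the smallest singular value of projected tensor powers of a perturbed matrix. They treat all tensor orders, but require a constant-factor gap between the dimensions.

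Results of the second kind are exact, but qualitative and confined to sparsity patterns. For patterns the question is dual to generic rigidity [5, 6], and [6] settles graphs of maximum degree two; see also [9]. The conjecture of Krivelevich, Lew and Michaeli [7] is a statement of this kind. Jordán, Liu and Villányi [8] proved it for $n$ vertices in dimension $d$ when $n\ge29d$, and when $d=2,3$.

We write $(A,B)=\operatorname{tr}B^TA$, and $\|\cdot\|_F$, $\|\cdot\|_2$ for the Frobenius and spectral norms. Distances and unit vectors refer to $\|\cdot\|_F$. A property holds for *generic* $X$ if it holds outside the zero set of a nonzero polynomial.

**Definition 1.** A *structure* is a linear space $\mathcal L$ of real square matrices closed under transposition. It is the orthogonal sum of its symmetric part $\mathcal L_+$ and its anti-symmetric part $\mathcal L_-$. It is *pure of type* $\epsilon=\pm1$ if $A^T=\epsilon A$ for all $A\in\mathcal L$.

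**Definition 2.** Let $\mathcal L$ be pure, with orthonormal basis $A_1,\dots,A_p$. Let $V_r(\mathcal L)$ be the variety of complex combinations of the $A_i$ that have rank at most $r$. The *degree* and the *metric degree* of $\mathcal L$ are

$$\delta(\mathcal L)=\max_{r\ge1}\frac{\dim V_r(\mathcal L)}{r},\qquad \Delta(\mathcal L)=2\Big\|\sum_{i=1}^pA_iA_i^T\Big\|_2 .$$

Neither depends on the basis. For structures $\mathcal L\subseteq R^{n\times n}$ and $\mathcal M\subseteq R^{m\times m}$ put

$$\Phi_X:\mathcal L\to\mathcal M,\qquad \Phi_X(A)=\Pi_{\mathcal M}(X^TAX).$$

**Problem I.** Given $X\in R^{n\times m}$ and $B\in\mathcal M$, find the set $S_E$ of minimizers of $\|\Phi_X(A)-B\|_F$ over $\mathcal L\cap P_n$.

**Problem II.** Given $\tilde A\in R^{n\times n}$, minimize $\|A-\tilde A\|_F$ over $S_E$.

The space $\mathcal M$ records what is measured. The full space gives one equation $X^TAX=B$. Block diagonal matrices give a system $X_i^TAX_i=B_i$, and a sparsity pattern gives an equation with missing entries.

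Section 2 determines the generic rank of $\Phi_X$, and Section 3 applies this to the two problems. Section 4 proves stability. Section 5 treats graph patterns, and Section 6 gives a procedure and an example.

## 2. The Maximal Rank Problem

**Problem MR.** Given pure structures $\mathcal L,\mathcal M$ of the same type and of dimensions $p,q$, decide whether $\operatorname{rank}\Phi_X=\min(p,q)$ for generic $X$.

Some hypothesis is needed. Let $\mathcal L$ consist of two symmetric diagonal blocks of order $a\ge2$, and let $\mathcal M$ be all symmetric matrices of order $2a-1$. Then $p\le q$. But the row spaces of the two halves of a generic $X$ share a vector $z\neq0$, and $zz^T$ is obtained from either block.

The adjoint of $\Phi_X$ is $Q\mapsto\Pi_{\mathcal L}(XQX^T)$, so Problem MR is symmetric in the two spaces.

**Lemma 2.1.** *For a pure structure, $\delta(\mathcal L)\le\Delta(\mathcal L)$. If all members of $\mathcal L$ are supported on a graph, then $\Delta(\mathcal L)$ is at most its maximum degree, with loops counted twice.*

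*Proof.* Let $A$ be a general point of a component of $V_r(\mathcal L)$. It is a smooth point, and the rank is constant near it. Let $\Pi$ be the orthogonal projector onto the range of $A$. Differentiating $Av=0$ shows that every tangent vector $E$ maps $\ker A$ into that range. Hence $(I-\Pi)E(I-\Pi)^T=0$, and

$$\|E\|_F^2=\|\Pi E\|_F^2+\|(I-\Pi)E\Pi^T\|_F^2\le2\|\Pi E\|_F^2 .$$

Sum over an orthonormal basis of the tangent space, and extend this basis to the complexification of $\mathcal L$. The dimension of the component is at most $2\operatorname{tr}(\Pi\sum A_iA_i^T)\le r\Delta(\mathcal L)$.

The metric degree is monotone under inclusion. For the space of all matrices of type $\epsilon$ supported on a graph, the standard orthonormal basis makes $2\sum A_iA_i^T$ the diagonal matrix of vertex degrees. ∎

Thus any pure span of finite element matrices on a mesh of bounded connectivity has bounded degree. Dense structures may also have low degree. For Hankel matrices, the basis of normalized anti-diagonals gives $\Delta\le4(1+\log n)$.

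**Theorem 2.1.** *Let $\mathcal L,\mathcal M$ be pure structures of the same type and of dimensions $p,q$. If*

$$\max(p,q)\ge2\,\delta(\mathcal L)\,\delta(\mathcal M),\tag{2.1}$$

*then $\operatorname{rank}\Phi_X=\min(p,q)$ for generic $X$. The factor 2 cannot be replaced by a smaller constant.*

The proof estimates a dimension by a character sum, a standard device used, for example, in [10].

*Proof.* Assume $1\le p\le q$, and write $\delta=\delta(\mathcal L)$, $\delta'=\delta(\mathcal M)$. Choose bases $A_i$ of $\mathcal L$ and $Q_j$ of $\mathcal M$. Suppose that all $p\times p$ minors of the matrix with entries $(X^TA_iX,Q_j)$ vanish identically in $X$.

Let $\mathcal O$ be the ring generated by $1/2$ and the entries of these bases. The varieties $V_r(\mathcal L)$ and $V_k(\mathcal M)$ are defined over $\mathcal O$. By generic constancy of fibre dimension, their dimensions are unchanged modulo every maximal ideal that avoids a certain nonzero element of $\mathcal O$. Fix such an ideal. Its residue field is finite and of odd characteristic. Let $\mathbb F$ be an extension of that field with $u$ elements, and let $\chi$ be a nontrivial additive character of $\mathbb F$.

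For $X\in\mathbb F^{n\times m}$, let $\nu(X)$ count the $\mathbb F$-combinations $A$ of the $A_i$ with $(X^TAX,Q_j)=0$ for all $j$. The minors still vanish, so $\nu(X)\ge u$. On the other hand,

$$\nu(X)=u^{-q}\sum_{A,Q}\chi\big((X^TAX,Q)\big),$$

where $Q$ runs over the $\mathbb F$-combinations of the $Q_j$.

As a function of $X$, the expression $(X^TAX,Q)$ is a quadratic form with the symmetric matrix $Q\otimes A$. If $A,Q$ have ranks $r,k$, this form has rank $rk$. By the evaluation of quadratic Gauss sums, the average of its character has modulus $u^{-rk/2}$. A fixed variety of dimension $e$ has $O(u^e)$ points over $\mathbb F$. Averaging over $X$ therefore gives

$$u\le\sum_{r=0}^n\sum_{k=0}^mO\big(u^{e(r,k)}\big),\qquad e(r,k)=\min(p,\delta r)+\min(q,\delta'k)-q-\frac{rk}2,\tag{2.2}$$

with constants independent of $u$.

We claim that $e(r,k)\le0$. If $k\ge2\delta$, this follows from $\delta r\le rk/2$. If $r\ge2\delta'$, it follows from $\delta'k\le rk/2$ and $p\le q$. In the remaining case,

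$$\delta r+\delta'k-\frac{rk}2=2\delta\delta'-\frac{(2\delta'-r)(2\delta-k)}2\le q .$$

So (2.2) fails for large $u$, and the first assertion follows.

For the second, let $\mathcal M$ be all symmetric matrices of order $m\ge2$, so that $\delta'=m$. Let $\mathcal L$ consist of the matrices

$$\begin{pmatrix}0&W\\W^T&0\end{pmatrix},\qquad W=(c_1I_{m-1},\dots,c_qI_{m-1}).$$

Every nonzero complex combination has rank $2(m-1)$, so $p=q=2\delta\delta'(1-1/m)$. For any $X$ there is $z\ne0$ such that the first $m-1$ entries of $Xz$ vanish. Then $zz^T$ is orthogonal to the range of $\Phi_X$, and the rank is not maximal. ∎

## 3. Uniqueness of the Solution of Problem I

Write $p_\pm=\dim\mathcal L_\pm$ and $q_\pm=\dim\mathcal M_\pm$. In this section we assume that $\mathcal L$ contains a matrix $A_0$ with $A_0+A_0^T$ positive definite.

**Theorem 3.1.** *Suppose that $(\mathcal L_+,\mathcal M_+)$ and $(\mathcal L_-,\mathcal M_-)$ both satisfy (2.1), and let $X$ be generic. Then Problem I has exactly one solution for every $B$ if and only if*

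$$p_+\le q_+,\qquad p_-\le q_- .\tag{3.1}$$

*In that case the solution of Problem II does not depend on $\tilde A$. Whether or not (3.1) holds, for $B=\Phi_X(A_0)$ we have*

$$\dim S_E=\max(0,p_+-q_+)+\max(0,p_--q_-).\tag{3.2}$$

*Proof.* The map $\Phi_X$ is the direct sum of maps $\mathcal L_\pm\to\mathcal M_\pm$. By Theorem 2.1, the dimension of its kernel is the right side of (3.2). For $B=\Phi_X(A_0)$ we have $S_E=(A_0+\ker\Phi_X)\cap P_n$, and $A_0$ is interior to $P_n$. This proves (3.2) and the necessity of (3.1).

If (3.1) holds, $\Phi_X$ is injective, so $\Phi_X(\mathcal L\cap P_n)$ is a closed convex cone. The projection of $B$ onto this cone is unique and has a unique preimage. ∎

Now take $\mathcal M=R^{m\times m}$. Let $m(\mathcal L)$ be the least $m$ for which some $X$ makes Problem I uniquely solvable for every $B$. Let $m_0$ be the least $m$ with $m(m\pm1)/2\ge p_\pm$ for both signs.

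**Corollary 1.** *Put $\delta=\max(\delta(\mathcal L_+),\delta(\mathcal L_-))$. Then*

$$\max(m_0,\delta)\le m(\mathcal L)\le\max(m_0,\lceil4\delta\rceil).$$

*Proof.* Here $q_\pm=m(m\pm1)/2$, and $\delta(\mathcal M_\pm)\le m\pm1$ by Lemma 2.1. Hence $m\ge4\delta$ implies (2.1), which gives the upper bound.

Conversely, uniqueness for $B=\Phi_X(A_0)$ makes $\Phi_X$ injective, so $m\ge m_0$. It also embeds $V_r(\mathcal L_\pm)$ in $V_r(\mathcal M_\pm)$, whose dimension is at most $rm$. Thus $\delta\le m$. ∎

So $m(\mathcal L)$ is known exactly when $m_0\ge4\delta$, and within a factor of four in all cases.

## 4. Stability of the Solution

Maximal rank alone does not exclude an exponentially small singular value. We now bound the smallest singular value after a perturbation of an arbitrary matrix $X_0$. Below, $G$ is an $n\times m$ matrix of independent standard normal entries, and $\sigma(X)$ is the $\min(p,q)$-th singular value of $\Phi_X$.

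**Theorem 4.1.** *There is an absolute constant $C$ with the following property. Let $\mathcal L,\mathcal M$ be nonzero pure structures of the same type and of dimensions $p,q$. Let $N\ge n+m+2\max(p,q)$, let $h\ge1$ be an integer, and suppose*

$$\max(p,q)\ge Ch^2N^{2/h}(\log N)^2\,(1+\Delta(\mathcal L))(1+\Delta(\mathcal M)).\tag{4.1}$$

*Then for all $X_0\in R^{n\times m}$, $\eta>0$ and $T\ge\big(CN(1+\|X_0\|_2/\eta)\big)^{10}$,*

$$\Pr\{\sigma(X_0+\eta G)<\eta^2T^{-5h}\}\le1/T .$$

For fixed $h$ the bound is polynomial, and $p=q$ is allowed. For example, let $\mathcal M$ be all symmetric matrices, with $n\le m^2$, $p\le q$ and $\Delta(\mathcal L)\le m^{1-\theta}$ for a fixed $\theta\in(0,1]$. Then (4.1) holds for large $m$ with $N=4m^2$ and $h=\lceil5/\theta\rceil$. We have not optimized the exponents.

The proof separates matrices of nearly low rank from the rest, as Rudelson and Vershynin [11] separate nearly sparse vectors.

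We begin with three reductions. By homogeneity take $\eta=1$, and write $X=X_0+G$. Passing to the adjoint, assume $p\le q$. If $p<q$, adjoin $q-p$ independent off-diagonal pairs to $\mathcal L$ on new coordinates, and adjoin zero rows to $X_0$. This cannot increase $\sigma$, and it at most doubles $1+\Delta(\mathcal L)$. So we may assume $p=q$ and $n,m,q\le N$. Put

$$\alpha=(1+\Delta(\mathcal L))\log N,\qquad\beta=(1+\Delta(\mathcal M))\log N .$$

We use two known inequalities.

* A standard Gaussian element $\mathsf A$ of $\mathcal L$ satisfies $\mathbb E\|\mathsf A\|_2\le\sqrt{\Delta(\mathcal L)\log 2n}$ [14, Theorem 4.1.1].
* A set $S\subseteq\mathcal L$ with Gaussian width $w=\mathbb E\sup_{A\in S}(\mathsf A,A)$ can be covered by $\exp(O(w^2/\rho^2))$ balls of radius $\rho$. This is Sudakov's inequality [15, §7.4].

**Lemma 4.1.** *Let $0<\tau<1$. Let $S$ be a subset of the unit ball of $\mathcal L$, each of whose members is within $\tau$ of a matrix of rank at most $r$. Then $S$ contains a $16\tau$-net with at most $\tau^{-C_1\alpha r}$ elements, where $C_1\ge1$ is absolute. The same holds for $\mathcal M$, with $\beta$ in place of $\alpha$.*

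*Proof.* Let $\mathcal R$ be the set of matrices of rank at most $2r$ and norm at most 2. Their nuclear norms are at most $2\sqrt{2r}$, so $\Pi_{\mathcal L}\mathcal R$ has width $O(\sqrt{\alpha r})$. It can therefore be split into $\exp(O(\alpha r))$ sets of diameter at most $1/4$.

Let $S'\subseteq S$ have diameter at most $\rho$, where $\rho\ge16\tau$, and fix $A'\in S'$. Every point of $S'-A'$ is within $2\tau$ of $\rho\,\Pi_{\mathcal L}\mathcal R$. Hence $S'$ splits into $\exp(O(\alpha r))$ sets of diameter at most $\rho/4+4\tau\le\rho/2$. Start with $\rho=2$, repeat at most $\log_2(1/\tau)$ times, and choose a point from each final set. ∎

**Lemma 4.2.** *If a fixed $A\in\mathcal L$ has $r$ singular values at least $\lambda>0$, then, for an absolute $c>0$,*

$$\Pr\{\|\Phi_X(A)\|_F\le2\lambda/T\}\le24\,T^{-c\min(q,\,rq/\beta)} .$$

*Proof.* Let $\mathsf Q$ be an independent standard Gaussian element of $\mathcal M$, and put $t=T/\lambda$. The probability is at most

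$$e^2\,\mathbb E\,e^{-t^2\|\Phi_X(A)\|_F^2/2}=e^2\,\mathbb E_{\mathsf Q}\mathbb E_X\,e^{it(X^TAX,\mathsf Q)} .\tag{4.2}$$

For standard normal $g$ and real $\mu,y$, we have $|\mathbb Ee^{i\mu(y+g)^2}|\le(1+4\mu^2)^{-1/4}$. Put $k_0=q/(9C_1\beta)$. If $\mathsf Q$ has more than $k_0$ singular values at least $T^{-1/2}$, then $t\mathsf Q\otimes A$ has at least $rk_0$ eigenvalues of modulus at least $T^{1/2}$. The inner expectation in (4.2) then has modulus at most $T^{-rk_0/4}$.

Otherwise $\mathsf Q$ is within $\sqrt N\,T^{-1/2}$ of rank at most $k_0$. By Gaussian concentration, $\Pr\{\|\mathsf Q\|_F>T\}\le T^{-q}$. Apply Lemma 4.1 to the remaining matrices $\mathsf Q/T$, with $\tau=\sqrt N\,T^{-3/2}$. It covers these $\mathsf Q$ by $T^{q/6}$ balls of radius $16\sqrt N\,T^{-1/2}\le T^{-1/3}$. Each ball has Gaussian measure at most $T^{-q/3}$. So (4.2) is at most $e^2(T^{-rk_0/4}+T^{-q}+T^{-q/6})$. ∎

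*Proof of Theorem 4.1.* Put

$$\Lambda=N^{1/h},\qquad a=3C_1h\Lambda\alpha,\qquad b=3C_1h\Lambda\beta .$$

Then $a,b\ge3$, and (4.1) gives $cq\ge8ab$ if $C$ is large. Except with probability $T^{-2}$, we have $\|X\|_2\le T^{1/4}$. We use this bound whenever we pass from a net to the whole set.

For odd $j$ with $1\le j\le2h-1$, and for $1\le r\le N$, let $S(j,r)$ be the set of unit matrices in $\mathcal L$ having

* exactly $r$ singular values at least $T^{-j}$, and
* at most $\Lambda r$ singular values at least $T^{-j-2}$.

The number of singular values above the threshold starts at 1 or more and never exceeds $\Lambda^h$. Hence these classes cover the unit sphere. There are at most $N^2$ of them, since (4.1) implies $h\le N$. By Lemma 4.1, $S(j,r)$ contains a $T^{-j-3/2}$-net of size at most $T^{ar}$. Define $S'(j',k)\subseteq\mathcal M$ in the same way, with nets of size at most $T^{bk}$.

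*Step 1: classes of small rank.* Let $r\le4b$. Then $c\min(q,rq/\beta)\ge2ar$. By Lemma 4.2, except with probability $24T^{-ar}\le24T^{-3}$, all points of the net satisfy $\|\Phi_X(A)\|_F>2T^{-j-1}$. Since $\|\Phi_X\|\le T^{1/2}$, we obtain

$$\|\Phi_X(A)\|_F\ge T^{-2h}\qquad(A\in S(j,r),\ r\le4b).\tag{4.3}$$

Exchanging the two spaces gives, with the same exceptional probability for each class,

$$\|\Phi_X^*(Q)\|_F\ge T^{-2h}\qquad(Q\in S'(j',k),\ k\le4a).\tag{4.4}$$

*Step 2: classes of large rank.* Let $r>4b$ and $k>4a$, so that $ar+bk\le rk/2$. Define

$$f_j(A)=(A^TA+T^{-2j}I)^{-1}A^TA .$$

This is a scalar function with Lipschitz constant at most $T^j$, applied to the Hermitian matrix $A$ or $iA$. Hence $f_j$ is $T^j$-Lipschitz in the Frobenius norm. Also $\|f_j(A)\|_2\le1$.

Fix net points $A\in S(j,r)$ and $Q\in S'(j',k)$. The matrices $f_j(A)$ and $f_{j'}(Q)$ have $r$ and $k$ eigenvalues at least $1/2$. If $\|f_j(A)Xf_{j'}(Q)\|_F\le2/T$, then a fixed $r\times k$ orthogonal compression of $X$ has norm at most $8/T$. This has probability at most $(8/T)^{rk}$. The union over both nets has probability at most $(8T^{-1/2})^{rk}\le T^{-3}$.

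Passing from the nets to the classes changes the product by at most $2T^{-5/4}\le1/T$. So $\|f_j(A)Xf_{j'}(Q)\|_F\ge1/T$ throughout the two classes. Since $\|f_j(A)Xf_{j'}(Q)\|_F\le T^{j+j'}\|AXQ\|_F$, it follows that

$$\|AXQ\|_F\ge T^{1-4h}.\tag{4.5}$$

Let $\mathcal E$ be the event that (4.3)–(4.5) hold for all the classes concerned. Its complement has probability at most $T^{-2}+(48N^2+N^4)T^{-3}$.

*Step 3: a small singular value has a large gradient.* Put $t=T^{-5h}$. The function $\sigma$ is locally Lipschitz, and it is positive almost everywhere by Theorem 2.1. Take a point of differentiability in $\mathcal E$ with $0<\sigma<t$, and let $A,Q$ be corresponding unit singular vectors. By (4.3) and (4.4), they belong to classes of large rank. The function $Y\mapsto\|\Phi_Y(A)\|_F$ touches $\sigma$ from above at $X$, so the two have the same gradient there. Hence

$$\|\nabla\sigma(X)\|_F=2\|AXQ\|_F\ge2T^{1-4h}.\tag{4.6}$$

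*Step 4: the average gradient is small.* We use the rotation argument of Kane [12]. Let $\psi=\min(\sigma,t)$, let $G'$ be an independent copy of $G$, and put

$$X(\theta)=X_0+G\cos\theta+G'\sin\theta .$$

Solutions of $\sigma(X(\theta))=y$ are zeros of $\det(\Phi_{X(\theta)}^*\Phi_{X(\theta)}-y^2I)$. This trigonometric polynomial has degree at most $4q$, and it vanishes identically for at most $q$ positive values of $y$. Thus almost every level is attained at most $8q$ times. Integrating over the levels, $\psi(X(\theta))$ has total variation at most $8qt$ on $[0,2\pi]$.

For each $\theta$, the derivative $X'(\theta)$ is standard Gaussian and independent of $X(\theta)$. Taking expectations gives

$$2\pi\sqrt{2/\pi}\;\mathbb E\|\nabla\psi(X)\|_F\le8qt .$$

Together with (4.6), this yields $\Pr(\mathcal E\cap\{\sigma<t\})\le qtT^{4h-1}\le NT^{-2}$. Since $T\ge(CN)^{10}$, the exceptional probabilities add up to at most $1/T$. ∎

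**Corollary 2.** *Let $\mathcal L,\mathcal M$ be structures satisfying (3.1). Suppose that the hypotheses of Theorem 4.1 hold for each nonzero part of $\mathcal L$ and the corresponding part of $\mathcal M$. With probability at least $1-2/T$, Problem I for $X=X_0+\eta G$ has a unique solution $A(B)$ for every $B$, and*

$$\|A(B)-A(B')\|_F\le\eta^{-2}T^{5h}\|B-B'\|_F .$$

*Proof.* The matrix $\Phi_X(A(B))$ is the projection of $B$ onto a closed convex cone, and this projection is nonexpansive. Apply Theorem 4.1 to both parts. ∎

## 5. A Sharper Condition for Graph Patterns with Zero Diagonal

Let $H$ be a simple graph on $\{1,\dots,n\}$, with edge set $E$ and degrees at most $\Delta$, where $\Delta\ge1$. Let $\mathcal L$ be all matrices of type $\epsilon$ supported on $E$. This describes the anti-symmetric part of a sparse matrix, or its symmetric part when the diagonal is known.

Let $\mathcal M$ be the block diagonal matrices of type $\epsilon$ with $t$ blocks of order $s$. Then $m=ts$ and $q=ts(s+\epsilon)/2$. Section 2 gives maximal rank when $ts\ge4\Delta$. To improve this, we expose the rows of $X$ one at a time, as in the study of orthogonal representations of graphs [13], but over two fields at once.

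**Lemma 5.1.** *Let $x_1,\dots,x_n$ be vectors of $m$ independent indeterminates each, generating a field $F$ over $\mathbb Q$. Let $Q\in F^{m\times m}$ have rank $k\ge1$, with $Q^T=\pm Q$ and $x_v^TQx_w=0$ for all $vw\in E$. Let $F_1\subseteq F_2\subseteq F$ be fields of transcendence degrees $\tau_1,\tau_2$, such that $\ker Q$ is defined over $F_1$ and $Q$ is defined over $F_2$. Then*

$$|E|\le\tau_2+\frac{\max(0,2\Delta-k)}{2k}\,\tau_1 .$$

*Proof.* Let $m-\gamma_w$ and $m-g_w$ be the transcendence degrees of $x_w$ over $F_1(x_1,\dots,x_{w-1})$ and $F_2(x_1,\dots,x_{w-1})$, respectively. Then

$$0\le\gamma_w\le g_w,\qquad\sum_w\gamma_w=\tau_1,\qquad\sum_wg_w=\tau_2 .$$

Write $\bar x_w$ for the image of $x_w$ in $F^m/\ker Q$, where $Q$ is nondegenerate. If $\bar x_w$ lies in a subspace of codimension $c$ defined over the first of these two fields, then $\gamma_w\ge c$. The same holds for the second field and $g_w$. For a vertex set $S$, let $\operatorname{rk}S$ be the rank of $\{\bar x_v:v\in S\}$.

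Let $\Gamma(w)$ be the set of neighbours of $w$, and put

$$U(v,w)=\operatorname{span}\{\bar x_u:u\in\Gamma(v),\ u<w\},$$

$$D(w)=\{v\in\Gamma(w):\bar x_w\in U(v,w)\},\qquad M(w)=D(w)\cup\{v\in\Gamma(w):v<w\}.$$

The space $\bigcap_{v\in D(w)}U(v,w)$ contains $\bar x_w$ and is defined over the first field. It is orthogonal to $\bar x_v$ for every $v\in D(w)$. Over the second field we may also impose orthogonality to the earlier neighbours of $w$. Therefore

$$\operatorname{rk}D(w)\le\gamma_w,\qquad\operatorname{rk}M(w)\le g_w.\tag{5.1}$$

Let $w$ mark the edge $vw$ whenever $v\in M(w)$ and $\bar x_v$ is not spanned by the vectors of the members of $M(w)$ preceding $v$. By (5.1), it marks at most $g_w$ edges. Let it mark further incident edges until it has marked $g_w$ edges or all of its edges. If $E'$ is the set of unmarked edges, then

$$|E|\le\tau_2+|E'| .$$

We may assume $E'\ne\emptyset$. A vertex $w$ meeting $E'$ meets at most $\Delta-g_w$ of its edges, so $g_w<\Delta$.

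Let $vw\in E'$ with $v<w$. Then $\bar x_v$ is spanned by vectors of members of $M(w)$ preceding $v$. This gives $\gamma_v\ge k-g_w$ and $w\in D(v)\subseteq M(v)$. The same argument now applies with $v$ and $w$ exchanged. Thus

$$v\in D(w),\quad w\in D(v),\quad\gamma_v+g_w\ge k,\quad\gamma_w+g_v\ge k.\tag{5.2}$$

In particular $k<2\Delta$.

Call $vw\in E'$ *exceptional* if $\gamma_v+\gamma_w<k$. By (5.1), all but at most $\gamma_w$ members $v$ of $D(w)$ are spanned by earlier members, and these satisfy $\gamma_v\ge k-\gamma_w$. Hence at most $\gamma_w$ exceptional edges meet $w$.

Let $\phi(y)=y/(\Delta-y)$, which is increasing and convex on $[0,\Delta)$. Each vertex $w$ gives $\phi((\gamma_w+g_w)/2)$ to every exceptional edge at $w$, and $\phi(\gamma_w)$ to every other edge of $E'$ at $w$. By (5.2) and convexity, each edge of $E'$ receives at least

$$2\phi(k/2)=\frac{2k}{2\Delta-k}.$$

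Omitting the subscript, the total given by $w$ is at most

$$\frac{\gamma(\Delta-g)}{\Delta-\gamma}+\min(\gamma,\Delta-g)\,\frac{\Delta(g-\gamma)}{(2\Delta-g-\gamma)(\Delta-\gamma)}\le\gamma .$$

Here we used $\Delta\min(\gamma,\Delta-g)\le\gamma(\Delta-\gamma)+(\Delta-g)\gamma$. Summing over $w$ gives $|E'|\le(2\Delta-k)\tau_1/(2k)$. ∎

**Theorem 5.1.** *For the spaces of this section, if $t(s+\epsilon)\ge2\Delta$, then $\operatorname{rank}\Phi_X=\min(|E|,q)$ for generic $X$.*

*Proof.* By deleting edges, or adding disjoint edges on new vertices, we may assume $|E|=q$. Suppose that $\Phi_X$ is singular for the matrix of indeterminates with rows $x_v^T$. Then there is a nonzero block diagonal $Q$ of type $\epsilon$ over $F$ with $x_v^TQx_w=0$ on $E$. Scale one of its entries to 1. Let its blocks have ranks $k_i$ and nullities $l_i=s-k_i$, and put $k=\sum k_i$.

Let $F_2$ be generated by the entries of $Q$. Let $F_1$ be generated by the entries of the reduced echelon bases of the kernels of its blocks. The dimensions of the Grassmannians, and of the cone of matrices with these block ranks, give

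$$\tau_1\le\sum_ik_il_i,\qquad\tau_2\le q-1-\sum_i\frac{l_i(l_i+\epsilon)}2 .$$

If $k\ge2\Delta$, Lemma 5.1 already gives $q\le q-1$. Otherwise, the $k_i$ and $l_i$ are oppositely ordered, so Chebyshev's sum inequality gives $t\sum k_il_i\le k\sum l_i$. Hence

$$\frac{2\Delta-k}{2k}\sum_ik_il_i\le\frac{s+\epsilon}2\sum_il_i-\frac12\sum_ik_il_i=\sum_i\frac{l_i(l_i+\epsilon)}2 .$$

Again Lemma 5.1 gives $q\le q-1$, a contradiction. ∎

For $t=1$ the condition is best possible. For $\epsilon=1$, take $H=K_{\Delta,\Delta}$ and $m=2\Delta-2$, with $\Delta\ge3$. For $\epsilon=-1$, take two copies of $K_{\Delta+1}$ and $m=2\Delta$, with $\Delta\ge2$. In both cases $|E|\le q$. The spans of the two groups of rows share a plane, and this gives a nonzero kernel.

**Corollary 3** (Conjecture 1 of [7]). *Let $1\le d<n$. Every graph on $n$ vertices with minimum degree at least*

$$\max\Big\{\frac{n+d}2-1,\ 2d-\frac{d(d+1)}n\Big\}$$

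*is generically rigid in $R^d$.*

*Proof.* Put $m=n-d-1$, and let $H$ be the complement of the graph. If $m=0$, the graph is complete. Otherwise, the first bound shows that the degrees of $H$ are at most $(m+1)/2$. The second shows that $H$ has at most $m(m+1)/2$ edges. By Theorem 5.1, the matrices $x_vx_w^T+x_wx_v^T$, for $vw\in E(H)$, are linearly independent for generic $x_v\in R^m$.

The matroid of these symmetric products on the edges of $K_n$ is dual to the generic rigidity matroid in dimension $n-m-1$; see [6], and [5, Section 1]. So the original graph spans the rigidity matroid. ∎

## 6. A Reconstruction Procedure

Let $\mathcal L$ contain a positive definite matrix, and let $\mathcal M=R^{m\times m}$. The results above lead to the following procedure.

(1) Compute $p_\pm$, $m_0$ and $\Delta=\max(\Delta(\mathcal L_+),\Delta(\mathcal L_-))$.

(2) Set $m=\max(m_0,\lceil4\Delta\rceil)$.

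(3) Choose any $X_0$ and $\eta>0$, draw $X=X_0+\eta G$, and obtain the data $B$ for this $X$.

(4) Minimize $\|X^TAX-B\|_F^2$ over $\mathcal L\cap P_n$.

With probability one, the objective in step (4) is strictly convex, and exact data return the true matrix. If $m=m_0$, no smaller number of test vectors suffices. Under (4.1), Corollary 2 bounds the effect of errors in $B$.

**Example.** Let $A$ be positive semidefinite, not necessarily symmetric, with the five-point pattern of a $100\times100$ grid. Then

$$n=10000,\qquad p_+=29800,\qquad p_-=19800,\qquad\Delta=6 .$$

Since $243\cdot244/2=29646$ and $244\cdot245/2=29890$, Corollary 1 gives $m(\mathcal L)=244$. With 243 generic test vectors and exact data from a positive definite matrix, (3.2) gives $\dim S_E=154$.

Suppose instead that each experiment uses ten generic test vectors and supplies one equation $X_i^TAX_i=B_i$. For $t$ experiments we have $q_+=55t$, $q_-=45t$ and $\delta(\mathcal M_\pm)\le11$, so (2.1) holds. By Theorem 3.1, Problem I is uniquely solvable for all data exactly when $t\ge542$.
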